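# Exponential ambiguity under non-negativity constraints in one-dimensional discrete-time phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract:** Signals that have to be recovered from their Fourier intensity are often known to be non-negative. For one-dimensional signals of fixed support length $N>3$, Beinert proved that both the uniquely recoverable and the ambiguous non-negative signals contain a cone of infinite Lebesgue measure. We compare the sizes of these two sets. For large $N$, the uniquely recoverable signals occupy a fraction between $e^{-CN}$ and $e^{-cN}$ of the solid angle of the non-negative orthant. Apart from an exponentially small fraction, every non-negative signal admits exponentially many non-negative solutions, and their mutual relative distances can be bounded below independently of $N$. The upper estimate extends, with a rate depending on the tails, to a large class of random signals and to arbitrary a priori constraints.

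## 1 Introduction

Detectors in crystallography, astronomy and optics record the modulus of a Fourier transform but not its phase. For a one-dimensional signal with finite support, the effect of this loss is known exactly. The solutions arise from each other by reflecting zeros of an algebraic polynomial at the unit circle [BS79, BP15], and a signal of support length $N$ can have up to $2^{N-2}$ essentially different ones. The geometry of these ambiguities is studied in [Edi19].

Several kinds of additional information restore uniqueness, at least generically. Examples are known components in the time domain [BP18], sparsity [JOH12] and the minimum phase property [HES16]; see the survey [BBE17]. The condition that comes for free in many applications is non-negativity [Fie78]. Beinert [Bei17, Section 5] showed that it enforces uniqueness on one cone of infinite measure and fails on another. To our knowledge, this is the strongest previous statement on the size of the two sets. Since its proof rests on continuity, it does not tell which behaviour prevails or how many solutions one has to expect.

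We answer both questions for long signals. Let $\nu(x)$ be the number of non-negative solutions for the signal $x$ up to shifts and reflection, and let $s_N$ be the normalized solid angle on the non-negative orthant. We prove that

$$
e^{-CN}\le s_N\{\nu=1\}\le s_N\{\nu\le e^{cN}\}\le e^{-cN}
$$

for all large $N$. The last inequality persists if we only count solutions that differ by a fixed fraction of their norm. We also treat signals from the unit cube, from the probability simplex, and from every product distribution whose common density has bounded variation and finite variance.

The proof uses zeros very close to the unit circle, whose distribution for Gaussian polynomials is studied in [SV95, MS20]. To find many of them with exponentially small failure probability, we use the stability method of Nazarov and Sodin [NS09], which Nguyen and Zeitouni [NZ19] applied to trigonometric polynomials. We further use Maurey's sampling argument, as in [RV08], and a double counting that resembles the planting technique of [AC08]. Our uniquely recoverable signals build on Beinert's idea of excluding all ambiguities by the sign of a single coefficient.

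Section 2 fixes the notation and the quoted tools. Section 3 shows that a typical signal has many zeros near the unit circle and that their positions obey an uncertainty principle. In Section 4, we deduce that reflecting these zeros changes the components very little. Section 5 constructs a large set of uniquely recoverable signals. The main results, Theorems 6.1 and 6.2, follow in Section 6.

## 2 The phase retrieval problem

We identify a signal supported in $\{0,\dots,N-1\}$ with a vector $x$ and denote its polynomial by the corresponding capital letter,

$$
X(z)=\sum_{n=0}^{N-1}x[n]\,z^n,\qquad \hat x(\omega)=X(e^{-i\omega}).
$$

The Euclidean norm is $\|x\|$. The unit circle $\mathbb T$ carries the normalized arc length, so that $\|X\|_{L^2}=\|x\|$. We write $y\sim x$ if $|\hat y|=|\hat x|$. For a real polynomial $Q$, we put $Q^*(z)=z^{\deg Q}Q(1/z)$, which has the same modulus as $Q$ on $\mathbb T$.

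If $x[0]\,x[N-1]\ne0$, every finitely supported solution has support length $N$ and can be shifted to $\{0,\dots,N-1\}$. We need the characterization from [BS79, BP15] in the following form.

**Proposition 2.1.** *Let $x,y\in\mathbb R^N$ with $x[0]\,x[N-1]\neq0$ and $y\sim x$. Then there are real polynomials $Q,R$ with $X=QR$ and $Y=\pm Q^*R$.*

*Proof.* We have $X(z)X(1/z)=Y(z)Y(1/z)$ and hence $y[0]\,y[N-1]\ne0$. Write $X=QR$ and $Y=PR$ with coprime real $P,Q$. These have equal degrees, do not vanish at $0$, and satisfy $PP^*=QQ^*$. Thus $P$ is a constant multiple of $Q^*$, and the constant is $\pm1$. ∎

Let $\operatorname{dist}(y,y')$ be the smallest $\ell^2(\mathbb Z)$-distance between $y$ and a shift of $y'$ or of its reflection. For $x\in(0,\infty)^N$ and $\rho>0$, let $\nu_\rho(x)$ be the largest number of non-negative signals $y_k\sim x$ with

$$
\operatorname{dist}(y_k,y_l)\ge\rho\|x\|\qquad(k\ne l).
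$$

Then $1\le\nu_\rho\le\nu$. Both functions are invariant under positive scaling. Their level sets are semialgebraic and therefore measurable.

We call a probability density $p$ on $\mathbb R$ *admissible* if it has a finite second moment and finite total variation $\|p\|_{TV}$. Jumps are allowed. We take $p$ right-continuous and note that it is bounded. Let $\xi$ have density $p$, mean $\mu$ and variance $\sigma^2$. Under $\mathbb P$, the components of $x\in\mathbb R^N$ are independent copies of $\xi$.

**Definition 2.2.** A sequence of sets $U_N\subset\mathbb R^N$ is *negligible* if $\mathbb P(U_N)\to0$ and if, for some $c>0$ and all large $N$,

- $\mathbb P(U_N)\le e^{-c\sqrt N}$ in case $\mathbb E e^{a|\xi|}<\infty$ for some $a>0$,
- $\mathbb P(U_N)\le e^{-cN}$ in case $\mathbb E e^{a\xi^2}<\infty$ for some $a>0$.

Finite unions of negligible sets are negligible. The three rates come from the next lemma; all other exceptional sets will be exponentially small.

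**Lemma 2.3.** *For every $\eta>0$ there is $r_0\ge1$ such that, outside a negligible set,*

$$
\sum_{n:\,|x[n]|>r_0}x[n]^2\le\eta N. \tag{2.1}
$$

*Proof.* Choose $r_0$ with $\mathbb E\,\xi^2 1_{|\xi|>r_0}\le\eta/2$. The law of large numbers gives convergence to zero, and Chernoff's bound gives the rate $e^{-cN}$ if $\mathbb Ee^{a\xi^2}<\infty$.

If $\mathbb Ee^{a|\xi|}<\infty$, the event $\max|x[n]|>\sqrt N$ has probability $O(Ne^{-a\sqrt N})$. For $\chi=\xi^21_{r_0<|\xi|\le\sqrt N}$ and $s=a/(2\sqrt N)$, we have

$$
\mathbb Ee^{s\chi}\le1+s\eta/2+s^2\,\mathbb E\,\xi^4e^{a|\xi|/2}.
$$

By Markov's inequality, a sum of $N$ independent copies of $\chi$ exceeds $\eta N$ with probability $O(e^{-a\eta\sqrt N/4})$. ∎

Besides the estimate $\sum_{i\le k}\binom ni\le(en/k)^k$ for $0<k\le n$, we use four published results.

**(A)** [McD89] If a measurable function $f$ on $\mathbb R^N$ changes by at most one when a single component is changed, then $\mathbb P(|f-\mathbb Ef|\ge s)\le2e^{-2s^2/N}$.

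**(B)** [MV74] If the real numbers $\omega_k$ have mutual distances at least $\delta$ modulo $2\pi$, then

$$
\sum_{n=0}^{N-1}\Big|\sum_ka_ke^{in\omega_k}\Big|^2\ge\Big(N-\frac{2\pi}{\delta}\Big)\sum_k|a_k|^2 .
$$

This is the cosecant form of Hilbert's inequality applied to the off-diagonal terms.

**(C)** [RV15] If the components of a random vector are independent with densities bounded by $K$, then its orthogonal projection onto any $d$-dimensional subspace has a density bounded by $(C_0K)^d$, where $C_0$ is absolute.

**(D)** [Šid67] Centred, jointly Gaussian real variables $Z_k$ satisfy $\Pr(|Z_k|\le a_k\text{ for all }k)\ge\prod_k\Pr(|Z_k|\le a_k)$.

## 3 Algebraic polynomials with zeros near the unit circle

In this and the next section, $p$ is admissible, $\varepsilon$ is the reciprocal of an integer, and $\ell=\log(1/\varepsilon)$. All statements hold for $\varepsilon$ sufficiently small in terms of $p$, and for $N$ sufficiently large in terms of $p$ and $\varepsilon$. **The constants $C,C_1,C_2,L,\kappa,\kappa_1$ depend only on $p$**, and $C$ may change from line to line. The rates in Definition 2.2 may depend on $\varepsilon$.

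For $j\in J=\{0,\dots,\lfloor N/10\rfloor\}$, put $\theta_j=1+10j/N\in[1,2]$ and

$$
F_j^x(w)=N^{-1/2}X\big(e^{i\theta_j+w/N}\big).
$$

We regard $F^x_j$ as an element of the space $\mathcal A$ of continuous functions on $|w|\le2$ that are holomorphic in the interior, equipped with the maximum norm. For all $x\in\mathbb C^N$, we have the large sieve estimate

$$
\sum_{j\in J}\|F_j^x\|_\infty^2\le C\|x\|^2. \tag{3.1}
$$

Indeed, subharmonicity gives $\|F_j^x\|_\infty^2\le\pi^{-1}\int_{|w|\le3}|F^x_j|^2$. The discs of radius $3$ around the points $iN\theta_j$ are disjoint and lie in $[-3,3]+i[0,2\pi N]$. By Parseval's identity, the integral of $N^{-1}|X(e^{w/N})|^2$ over this rectangle is at most $12\pi e^6\|x\|^2$.

Let $\mathcal R=\{w:\varepsilon/2<\operatorname{Re}w<\varepsilon,\ |\operatorname{Im}w|<1/2\}$. For a constant $L$ to be fixed in Lemma 3.1, let $\mathcal G\subset\mathcal A$ consist of the functions

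$$
(w-w_0)H(w)\qquad\text{with}\quad w_0\in\mathcal R,\quad H\in\mathcal A,\quad 1/L<|H|<L .
$$

This set is open by Rouché's theorem and the maximum principle. The *good indices* of $x$ form the set

$$
G(x)=\{j\in J:F_j^x\in\mathcal G\}.
$$

**Lemma 3.1.** *There are $L,\kappa>0$ with the following property. For every small $\varepsilon$ there is $\tau>0$ such that, for large $N$ and all $j\in J$, the distance from $F_j^x$ to $\mathcal A\setminus\mathcal G$ exceeds $\tau$ with probability at least $40\kappa\varepsilon$.*

*Proof.* Let $P_k$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\zeta_k$ be independent standard complex Gaussians. Put

$$
f_k(w)=\int_0^1P_k(u)e^{uw}\,du,\qquad F=\sigma\sum_{k\ge0}\zeta_kf_k .
$$

By Parseval's identity, the series converges in mean square in $L^2(|w|\le3)$. By Cauchy's estimates, it converges with its derivative in $\mathcal A$.

We first show that $F_j^x\to F$ in distribution for every sequence $j=j(N)$. Since $\theta_j$ and $2\theta_j$ stay away from $2\pi\mathbb Z$, geometric summation shows that the mean and the pseudo-covariance of $F_j^x$ tend to zero uniformly on $|w|\le3$. The covariance is a Riemann sum tending to $\sigma^2\int_0^1e^{u(w+\overline{w'})}du$, which is the covariance of $F$. Each component of $x$ enters with a weight $O(N^{-1/2})$, so Lindeberg's theorem gives convergence of the finite-dimensional distributions. Tightness follows from Montel's theorem and the bound $\mathbb E|F_j^x(w)|^2\le C$ on $|w|\le3$.

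The function $f_0=(e^w-1)/w$ has no zeros in $|w|\le3$. Write

$$
F=\sigma f_0\,(\zeta_0+\phi),\qquad \phi=\sum_{k\ge1}\zeta_kf_k/f_0,
$$

and note that $\phi(0)=0$. We have

$$
\phi_1:=2\sqrt3\,\frac{f_1}{f_0}=6\Big(\coth\frac w2-\frac2w\Big),\qquad
\phi_1'(w)=\frac6{\pi^2}\sum_{k\ge1}\frac1{k^2}\,\frac{1-q_k}{(1+q_k)^2},
$$

where $q_k=w^2/(2\pi k)^2$. For $|w|\le2$, we have $|q_k|\le1/9$ and thus $|\phi_1'-1|\le7/16$.

It follows that $\|\phi'-1\|_\infty\le1/2$ with positive probability. To see this, choose $k_0$ such that the terms with $k>k_0$ contribute at most $1/32$ to $\phi'$ with positive probability. Independently, require that $\zeta_1$ is close to $2\sqrt3$ and that $\zeta_2,\dots,\zeta_{k_0}$ are close to zero.

On this event, all difference quotients of $\phi$ have modulus in $[1/2,3/2]$. Hence $-\phi(\mathcal R)$ has area at least $\varepsilon/8$ and lies in the disc of radius $2$. If $\zeta_0=-\phi(w_0)$ with $w_0\in\mathcal R$, then $F=\sigma f_0\,(\phi-\phi(w_0))$ belongs to $\mathcal G$ for a suitable $L=L(\sigma)$. As $\zeta_0$ is independent of $\phi$, we obtain $\Pr(F\in\mathcal G)>40\kappa\varepsilon$ with an absolute $\kappa>0$.

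For small $\tau$, the same strict inequality holds for the open set of functions at distance more than $\tau$ from $\mathcal A\setminus\mathcal G$. The portmanteau theorem finishes the proof. ∎

To control large values of the Fourier transform, we put

$$
E(z)=\sum_{n=0}^{N-1}z^n,\qquad\Gamma(x)=\big\|\big(|X-\mu E|-\ell\sqrt N\big)_+\big\|_{L^2}.
$$

The function $\Gamma$ is $1$-Lipschitz.

**Lemma 3.2.** *Outside a negligible set, we have*

$$
\|x\|\le C_1\sqrt N,\qquad|G(x)|\ge\kappa\varepsilon N,\qquad\Gamma(x)\le\varepsilon^2\sqrt N. \tag{3.2}
$$

*Proof.* The first bound follows from Lemma 2.3 with $\eta=1$.

Call $j$ stable if the event in Lemma 3.1 occurs. The number of stable indices is at most $N$ and has mean at least $4\kappa\varepsilon N$. It is therefore at least $2\kappa\varepsilon N$ with probability at least $2\kappa\varepsilon$.

For fixed $z\in\mathbb T\setminus\{\pm1\}$, the variable $N^{-1/2}(X-\mu E)(z)$ converges in distribution to $\sigma\zeta_0$. Its second absolute moment equals $\sigma^2$, so its squared modulus is uniformly integrable. Dominated convergence in $z$ yields

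$$
N^{-1}\,\mathbb E\,\Gamma^2\to\mathbb E(\sigma|\zeta_0|-\ell)_+^2\le\sigma^2e^{-\ell^2/\sigma^2}.
$$

The right-hand side decays faster than every power of $\varepsilon$. Hence $\mathbb P(\Gamma>\varepsilon^2\sqrt N/2)\le\kappa\varepsilon/2$.

Fix $\eta>0$, and take $r_0$ from Lemma 2.3. By inner regularity, there is a compact set $K$ with $\mathbb P(K)\ge\kappa\varepsilon$ whose elements have at least $2\kappa\varepsilon N$ stable indices and satisfy (2.1) and $\Gamma\le\varepsilon^2\sqrt N/2$.

Let $f(x)$ be the least number of components in which $x$ differs from an element of $K$. Since $\mathbb P(f=0)\ge\kappa\varepsilon$, result (A) gives $\mathbb Ef=O(\sqrt N)$. A second application of (A) shows that $f>\eta N/r_0^2$ has exponentially small probability.

Outside a negligible set, $x$ thus satisfies (2.1) and differs from some $x'\in K$ in at most $\eta N/r_0^2$ components. On these components, both signals have squared norm at most $2\eta N$, so $\|x-x'\|^2\le8\eta N$. By (3.1), all but $C\eta N/\tau^2$ stable indices of $x'$ are good for $x$. Moreover, $\Gamma(x)\le\Gamma(x')+\sqrt{8\eta N}$. A sufficiently small $\eta$ gives (3.2). ∎

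The good indices are unlikely to accumulate in any prescribed set.

**Lemma 3.3.** *There is a constant $C_2$ such that $\mathbb P(|G(x)\cap W|\ge k)\le e^{-k}$ for all $W\subset J$ and all real $k\ge C_2\varepsilon|W|$.*

*Proof.* Let $S\subset J$. If $S\subset G(x)$, there are $u_j\in\varepsilon\mathbb Z\cap[-1,1]$ with

$$
|F_j^x(iu_j)|\le2L\varepsilon\qquad(j\in S). \tag{3.3}
$$

Fix one of the at most $(3/\varepsilon)^{|S|}$ choices of these points. The frequencies $\pm(\theta_j+u_j/N)$ have mutual distances at least $8/N$. By (B), the transpose of the real linear map $x\mapsto(F_j^x(iu_j))_{j\in S}\in\mathbb R^{2|S|}$ multiplies squared norms by at least $(1-\pi/4)/2>1/10$.

This map is therefore an orthogonal projection of rank $2|S|$, followed by a map with determinant at least $10^{-|S|}$ in modulus. By (C), the image of $x$ has a density bounded by $C^{|S|}$. So (3.3) has probability at most $(C\varepsilon^2)^{|S|}$, and consequently

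$$
\mathbb P(S\subset G(x))\le(C\varepsilon)^{|S|}.
$$

Summing over all $S\subset W$ with $\lceil k\rceil$ elements gives the bound $(eC\varepsilon|W|/k)^{\lceil k\rceil}$, which proves the claim. ∎

**Lemma 3.4.** *There is $\kappa_1\in(0,1/3)$ such that the following holds outside a negligible set. There exists $\Lambda\subset G(x)$ with $m=\lceil\kappa_1\varepsilon N\rceil$ elements such that*

1. *distinct elements of $\Lambda$ differ by at least $1/\varepsilon$;*
2. *every $\psi\in\mathbb C^N$ with $\max|\psi[n]|\le1$ and at most $\varepsilon N$ non-zero components satisfies*

$$
\sum_{j\in\Lambda}|F_j^\psi(0)|\le C\ell^{1/2}\varepsilon^{7/6}N. \tag{3.4}
$$

*Proof.* Split $J$ into at most $\varepsilon N$ blocks of $1/\varepsilon$ consecutive integers, the last one possibly shorter. If $G(x)$ meets fewer than $2m$ blocks, it lies in a union $W$ of at most $3\kappa_1\varepsilon N$ blocks. There are at most $(e/(3\kappa_1))^{3\kappa_1\varepsilon N}$ such unions, and each has $|W|\le3\kappa_1N$. Choose $\kappa_1$ with

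$$
3C_2\kappa_1\le\kappa,\qquad 3\kappa_1\log\frac{e}{3\kappa_1}\le\frac\kappa2 .
$$

By Lemma 3.3, the probability that one of these unions contains $\kappa\varepsilon N$ good indices is at most $e^{-\kappa\varepsilon N/2}$. By (3.2), the set $G(x)$ thus meets at least $2m$ blocks outside a negligible set. Picking one good index from each of $m$ pairwise non-adjacent blocks gives a set $\Lambda$ with property 1.

For property 2, put $\alpha=\varepsilon^{1/3}$. Let $\mathcal N$ consist of the vectors $\varphi=(u+iv)/\alpha$, where $u,v\in\{0,\pm1\}^N$ have together at most $8\alpha\varepsilon N$ non-zero components. Then

$$
\log|\mathcal N|\le C\ell\varepsilon^{4/3}N,\qquad\|\varphi\|^2\le8\varepsilon^{2/3}N .
$$

By (3.1), the set $W_\varphi=\{j:|F_j^\varphi(0)|>\varepsilon^{1/6}\}$ has at most $C\varepsilon^{1/3}N$ elements. Lemma 3.3 and a union bound show that, up to an exponentially small probability,

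$$
|G(x)\cap W_\varphi|\le C\ell\varepsilon^{4/3}N\qquad\text{for all }\varphi\in\mathcal N. \tag{3.5}
$$

Fix such an $x$ together with $\Lambda$ and $\psi$. Independently for every $n$, let $u[n]$ be the sign of $\operatorname{Re}\psi[n]$ with probability $\alpha|\operatorname{Re}\psi[n]|$, and zero otherwise. Define $v$ in the same way from $\operatorname{Im}\psi$. Then $\varphi=(u+iv)/\alpha$ has mean $\psi$. The expected number of non-zero components of $u$ and $v$ is at most $2\alpha\varepsilon N$, and $\mathbb E|F_j^{\varphi-\psi}(0)|^2\le2\varepsilon^{2/3}$.

Since $|\Lambda|\le\varepsilon N$ and $1/4+\sqrt2/3<1$, Markov's inequality provides a realization $\varphi\in\mathcal N$ with

$$
\sum_{j\in\Lambda}|F_j^{\varphi-\psi}(0)|\le3\varepsilon^{4/3}N .
$$

The indices in $\Lambda\setminus W_\varphi$ hence contribute at most $\varepsilon^{7/6}N+3\varepsilon^{4/3}N$ to (3.4). By the Cauchy–Schwarz inequality, (3.1) and (3.5), the other indices contribute at most $(C\ell\varepsilon^{4/3}N\cdot\varepsilon N)^{1/2}$. ∎

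**Remark 3.5.** For an arbitrary set of $\varepsilon N$ indices, (3.1) only gives the bound $C\varepsilon N$ in (3.4). The additional factor $\ell^{1/2}\varepsilon^{1/6}$ is an uncertainty principle: a signal with small support cannot concentrate its spectrum at the good frequencies.

We call $x$ *typical* if it satisfies (3.2) and has a set $\Lambda$ as in Lemma 3.4. The typical signals form a Borel set with negligible complement.

## 4 Nearby ambiguities of the phase retrieval problem

For $j\in G(x)$, write $F_j^x=(w-w_j)H_j$. Then $\beta_j=e^{i\theta_j+w_j/N}$ is a simple zero of $X$ in the upper half plane, and

$$
|\beta_j|-1\ge\frac{\varepsilon}{2N},\qquad|\beta_j|^2-1\le\frac{3\varepsilon}N,\qquad|\arg\beta_j-\theta_j|\le\frac1{2N}. \tag{4.1}
$$

Its reflection at the unit circle is $\beta_j^*=1/\overline{\beta_j}=e^{i\theta_j-\overline{w_j}/N}$.

For $S\subset J$, consider the open set $O_S=\{x:S\subset G(x)\}$. For $x\in O_S$, let $Z=\{\beta_j,\overline{\beta_j}:j\in S\}$, and write $X=QR$ with $Q=\prod_{\beta\in Z}(z-\beta)$. We define $T_Sx\in\mathbb R^N$ as the signal with polynomial

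$$
Q^*R=XB,\qquad B=\prod_{\beta\in Z}b_\beta,\qquad b_\beta(z)=\frac{1-\bar\beta z}{z-\beta}.
$$

Then $T_Sx\sim x$. The first lemma shows that $T_S$ moves the components essentially by no more than

$$
t=\varepsilon^{17/16}.
$$

What matters later is that $t/\varepsilon\to0$.

**Lemma 4.1.** *If $x$ is typical and $S\subset\Lambda$, then $d=T_Sx-x$ satisfies*

$$
\sum_{n=0}^{N-1}\big(|d[n]|-t\big)_+\le t^2N. \tag{4.2}
$$

*Proof.* *Step 1: the factor $B-1$.* Put $h=1/(\varepsilon N)$ and $r=1-h$. For $j\in S$, we say that $\beta_j$ is *near* the points $e^{i(\theta_j+s/N)}$ with $|s|\le1/\varepsilon$, and that $\overline{\beta_j}$ is near their conjugates.

The arguments of the points in $Z$ have mutual distances at least $9h$. Thus at most one $\beta\in Z$ is near a given $z\in\mathbb T$, and all others have angular distance at least $h/2$ from $z$. Since $|rz-\beta|\ge\max\{h,|z-\beta|/2\}$, we obtain

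$$
\sum_{\beta\text{ not near }z}|z-\beta|^{-2}\le Ch^{-2},\qquad\sum_{\beta\in Z}|rz-\beta|^{-2}\le Ch^{-2}. \tag{4.3}
$$

Direct calculation gives

$$
1-|b_\beta(rz)|^2=\frac{(|\beta|^2-1)(1-r^2)}{|rz-\beta|^2},\qquad
|b_\beta(z)-b_\beta(rz)|=\frac{(|\beta|^2-1)\,h}{|z-\beta|\,|rz-\beta|}. \tag{4.4}
$$

By (4.1), (4.3) and the first identity, $-C\varepsilon^2\le\log|B(rz)|\le0$ on $\mathbb T$. The function $B$ has neither zeros nor poles in $|z|\le r$, and $B(0)>0$. Hence $g=\log B(r\,\cdot)$ can be chosen holomorphic on the closed unit disc and real at the origin. This implies $\|\operatorname{Im}g\|_{L^2}\le\|\operatorname{Re}g\|_{L^2}$. As $|e^g-1|\le|g|$ for $\operatorname{Re}g\le0$, we get

$$
\|B(r\,\cdot)-1\|_{L^2}\le C\varepsilon^2 .
$$

All factors $b_\beta$ are bounded by one on the closed disc, so $|B(z)-B(rz)|\le\sum_\beta|b_\beta(z)-b_\beta(rz)|$. By (4.3) and (4.4), the zeros that are not near $z$ contribute at most $C\varepsilon^2$ to this sum. Altogether,

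$$
|B-1|\le u+v\quad\text{on }\mathbb T,\qquad\|v\|_{L^2}\le C\varepsilon^2,
$$

where $u(z)=3\varepsilon/(N|z-\beta|)$ if some $\beta$ is near $z$, and $u(z)=0$ otherwise.

*Step 2: the polynomial $D=X(B-1)$.* We have $B(1)=1$. On the arc $|\arg z|\le1/2$,

$$
|B'(z)|\le\sum_{\beta\in Z}\frac{|\beta|^2-1}{|z-\beta|^2}\le C .
$$

Together with $|E|\le2/|1-z|$ and $|B-1|\le2$, this gives $|E\,(B-1)|\le C$ on $\mathbb T$. Consequently,

$$
|D|\le\ell\sqrt N\,(u+v)+2\big(|X-\mu E|-\ell\sqrt N\big)_++C. \tag{4.5}
$$

Let $z=e^{i(\theta_j+s/N)}$ with $j\in S$ and $|s|\le1/\varepsilon$. Then $N|z-\beta_j|\ge|is-w_j|/2$. For $|s|>2$, this yields $u(z)\le C\varepsilon/(1+|s|)$. For $|s|\le2$, we use $|X(z)|\le L\sqrt N\,|is-w_j|$ instead of (4.5) and obtain $|D(z)|\le C\sqrt N\,(\varepsilon+v(z))$. The conjugate arcs are symmetric.

In view of (3.2), we conclude that $|D|\le D_1+D_2$ on $\mathbb T$, where $\|D_2\|_{L^2}\le C\ell\varepsilon^2\sqrt N$,

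$$
D_1\big(e^{\pm i(\theta_j+s/N)}\big)=\frac{C\ell\varepsilon\sqrt N}{1+|s|}\qquad(j\in S,\ |s|\le1/\varepsilon),
$$

and $D_1=0$ elsewhere.

*Step 3: the components of $d$.* Let $\psi\in\{0,\pm1\}^N$ have at most $\varepsilon N$ non-zero components. Applying (3.4) to the modulated signal $(e^{ins/N}\psi[n])_n$ bounds $\sum_{j\in S}|F_j^\psi(is)|$ for every real $s$. Parseval's identity now gives

$$
|\langle d,\psi\rangle|\le C\ell\varepsilon\int_{-1/\varepsilon}^{1/\varepsilon}\sum_{j\in S}|F_j^\psi(is)|\,\frac{ds}{1+|s|}+C\ell\varepsilon^{5/2}N\le C\ell^{5/2}\varepsilon^{13/6}N\le t^2N,
$$

since $13/6>17/8$. Thus the sum of $|d[n]|$ over any set of at most $\varepsilon N$ indices is at most $t^2N$. Because $t\lfloor\varepsilon N\rfloor>t^2N$, fewer than $\varepsilon N$ indices satisfy $|d[n]|>t$. Summing over these indices proves (4.2). ∎

Next, the maps $T_S$ hardly decrease volume.

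**Lemma 4.2.** *The map $T_S$ is smooth on $O_S$ and satisfies $|\det T_S'(x)|\ge e^{-C\varepsilon|S|}$.*

*Proof.* Consider the map $(Q,R)\mapsto QR$ for real monic $Q$ of degree $2|S|$ and real $R$ of degree at most $n=N-1-2|S|$. Its derivative is a Sylvester matrix, whose determinant has modulus $\prod_{\beta\in Z}|R(\beta)|$. This product is non-zero because the zeros in $Z$ are simple zeros of $X$. Hence $Q$ and $R$ depend smoothly on $x$.

Reversing the $N$ coefficients of $Q^*R$ gives the product of $Q$ and $z^nR(1/z)$. The same formula applies to this product, and therefore

$$
|\det T_S'(x)|=\prod_{\beta\in Z}\frac{|\beta|^n\,|R(1/\beta)|}{|R(\beta)|}\ge\prod_{j\in S}\left|\frac{R(\beta_j^*)}{R(\beta_j)}\right|^2 .
$$

Fix $j\in S$, and put $s=\operatorname{Re}w_j$ and $X_j=X/(z-\beta_j)$. Then

$$
|X_j(\beta_j)|=N^{3/2}e^{-s/N}|H_j(w_j)|,\qquad|X_j(\beta_j^*)|=\frac{N^{1/2}s}{\sinh(s/N)}\,|H_j(-\overline{w_j})| .
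$$

Cauchy's estimate gives $|H_j'|\le L$ on $|w|\le1$. Using $\sinh a\le ae^a$ for $a\ge0$, we obtain $|X_j(\beta_j^*)/X_j(\beta_j)|\ge1-2L^2\varepsilon$.

To pass from $X_j$ to $R$, we divide by the factors $z-\beta$ with $\beta\in Z\setminus\{\beta_j\}$. They satisfy

$$
\frac{|\beta_j^*-\beta|^2}{|\beta_j-\beta|^2}\le\frac{|1-\overline{\beta_j}\beta|^2}{|\beta_j-\beta|^2}=1+\frac{(|\beta_j|^2-1)(|\beta|^2-1)}{|\beta_j-\beta|^2}.
$$

The arguments of the points in $Z$ have mutual distances at least $9/N$. By (4.1), the product of the right-hand sides is at most $e^{C\varepsilon^2}$. Thus $|R(\beta_j^*)/R(\beta_j)|\ge e^{-C\varepsilon}$. ∎

Finally, a small ball contains only few preimages of a given signal.

**Lemma 4.3.** *There is $\delta=\delta(p,\varepsilon)>0$ such that, for every $y\ne0$ and every ball of radius $\delta\sqrt N$, there are at most $e^{tN}$ pairs $(S,x)$ for which $x\in O_S$ lies in the ball and $T_Sx=y$.*

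*Proof.* Assign to each pair the set $Z^*(S,x)=\{\beta_j^*:j\in S\}$. It is a subset of the fewer than $N$ zeros of $Y$, and it determines the pair.

Let $(S',x')$ be a second pair, and let $\beta_j^*\in Z^*(S,x)\setminus Z^*(S',x')$. The factor $B$ of the second pair is finite and non-zero at $\beta_j^*$, so the polynomial of $x'$ vanishes there. Hence

$$
\|F_j^{x-x'}\|_\infty\ge|F_j^x(-\overline{w_j})|\ge\varepsilon/L .
$$

By (3.1) and symmetry, the two sets differ in at most $\gamma N$ elements, where $\gamma=C\delta^2/\varepsilon^2$. The number of pairs is thus at most $(e/\gamma)^{\gamma N}$, which is below $e^{tN}$ for small $\delta$. ∎

## 5 Uniquely solvable phase retrieval problems

We now construct uniquely recoverable signals. In this section, $c$ and $C$ are absolute positive constants. As in [Bei17], a single coefficient will exclude all ambiguities.

**Lemma 5.1.** *Let $x\in(0,\infty)^N$. Suppose that, apart from one pair of simple non-real conjugate zeros, every zero $\beta$ of $X$ satisfies*

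$$
\operatorname{Re}(\beta-1/\beta)>x[1]/x[0].
$$

*Then $\nu(x)=1$.*

*Proof.* Let $y\sim x$ be non-negative, and write $X=QR$ and $Y=\pm Q^*R$ by Proposition 2.1. Reflecting $y$ interchanges the roles of $Q$ and $R$, so we may assume that the exceptional pair belongs to $R$. Taking logarithmic derivatives at the origin gives

$$
\frac{y[1]}{y[0]}=\frac{x[1]}{x[0]}-\sum_{Q(\beta)=0}\operatorname{Re}(\beta-1/\beta),
$$

where zeros are counted with multiplicity. The right-hand side is negative unless $Q$ is constant. Hence $y=x$. ∎

We have to realize this zero pattern on a set of large volume. Let $\Delta=\{z:|z|<1,\ \operatorname{Re}z>0\}$ and

$$
A_1(z)=2+7z^2+12z^3,\qquad A_2(z)=1+14z^2 .
$$

These polynomials are chosen so that

$$
|A_1(e^{i\omega})|^2-|A_2(e^{i\omega})|^2=24\cos\omega\,(1+8\cos^2\omega). \tag{5.1}
$$

Since $A_1(-1)<0<A_1(-7/12)$, the polynomial $A_1$ has a zero in $(-1,-7/12)$. By Vieta's formulae, its other two zeros have a positive sum and a product in $(0,1)$. They cannot be positive, so they form a conjugate pair in $\Delta$. The polynomial $A_2^*=14+z^2$ has no zeros in the closed unit disc.

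**Proposition 5.2.** *For large $N$, the set of all $x\in(0,\infty)^N$ with $\nu(x)=1$ and $\|x\|\le C\sqrt N$ has Lebesgue measure at least $e^{-CN}$.*

*Proof.* Put $n=N-4$ and $\Phi(z)=\sum_{k=0}^{n-1}(1-k/n)z^k$. Let

$$
K=\Big\{v\in\mathbb R^n:\ |v[k]|<1-k/n\text{ for all }k,\ \ \max_{\mathbb T}|V|\le3\sqrt N\Big\}.
$$

For a small absolute constant $\lambda>0$, for $v\in K$, and for $a_0,\dots,a_3\in(0,N^{-9})$, we consider

$$
X_0=A_1+z^{N-3}A_2+\frac{\lambda}{\sqrt N}\,z^2(1+z^2)(\Phi+V),\qquad X=X_0+\sum_{k=0}^3a_kz^k .
$$

All components of $x$ are positive. Moreover, $\|x\|\le C$, $\sum_k x[k]\le C\sqrt N$ and $x[1]/x[0]<N^{-9}$.

*Step 1: the zeros of $X$ in $\Delta$.* For large $N$, we claim that

$$
1-|z^{N-3}A_2/A_1|\ge c\,|1+z^2|\qquad\text{on }\partial\Delta. \tag{5.2}
$$

On the arc, this follows from (5.1) and $|1+z^2|=2\cos\omega$. On the segment $z=is$, the function $|A_2/A_1|$ is Lipschitz and equals one at $s=\pm1$. It is therefore at most $1+C(1-|s|)\le|s|^{-C}$. For large $N$, the left-hand side of (5.2) is then at least $1-s^2=|1+z^2|$.

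On the closed unit disc, the positivity of the Fejér kernel gives $\operatorname{Re}\Phi\ge0$. The identity $(1-z)\Phi=1-\frac1n\sum_{k=1}^nz^k$ gives $|(1-z)\Phi|\le2$. On $\partial\Delta$, we also have

$$
\left|\frac{z^2(1+z^2)}{A_1(z)}-\frac{|1+z^2|}{21}\right|\le C\,|1+z^2|\,|1-z|,
$$

because both terms are Lipschitz, are $O(|1+z^2|)$, and agree at $z=1$. It follows that

$$
\operatorname{Re}\big[z^2(1+z^2)\Phi/A_1\big]\ge-C|1+z^2| .
$$

With (5.2) and $|V|\le3\sqrt N$, we obtain $\operatorname{Re}(X_0/A_1)\ge c\,|1+z^2|$ on $\partial\Delta$, provided that $\lambda$ is small.

At the corners, $A_2(\pm i)/A_1(\pm i)=(5\mp12i)/13$, so $\operatorname{Re}(X_0/A_1)\ge1/13$ there for every $N$. Along $\partial\Delta$, the function $X_0/A_1$ has Lipschitz constant at most $CN^{3/2}$, and the distance from $z$ to the nearest corner is at most $|1+z^2|$. Therefore,

$$
\operatorname{Re}(X_0/A_1)\ge\max\Big\{c\,|1+z^2|,\ \tfrac1{13}-CN^{3/2}|1+z^2|\Big\}\ge cN^{-3/2}.
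$$

For large $N$, this implies $\operatorname{Re}(X/A_1)\ge N^{-2}$ on $\partial\Delta$. By the argument principle, $X$ has exactly two zeros in $\Delta$. As $X$ has no positive zeros, they form a simple conjugate pair. Since $|X'|\le CN^{3/2}$ for $|z|\le1+1/N$, no zero lies within distance $N^{-4}$ of $\partial\Delta$.

*Step 2: the zeros of $X^*$ in $-\Delta$.* We have

$$
X_0^*=A_2^*+z^{N-4}A_1^*+\frac\lambda{\sqrt N}\,(1+z^2)\big(\Phi^*+z^{n-1}V(1/z)\big).
$$

On the closure of $-\Delta$, the identity $(1-z)\Phi^*=\frac1n\sum_{k=0}^{n-1}z^k-z^n$ gives $|\Phi^*|\le2$. Since (5.1) changes its sign on the left arc, the proof of (5.2) yields

$$
1-|z^{N-4}A_1^*/A_2^*|\ge c\,|1+z^2|\qquad\text{on }\partial(-\Delta).
$$

At the corners, $A_1^*(\pm i)/A_2^*(\pm i)=(12\pm5i)/13$. As in Step 1, we obtain $\operatorname{Re}(X^*/A_2^*)\ge N^{-2}$ on $\partial(-\Delta)$ for small $\lambda$ and large $N$. Hence $X^*$ has no zeros within distance $N^{-4}$ of $-\Delta$.

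*Step 3: uniqueness.* Let $\beta$ be a zero of $X$ outside $\Delta$. Then $\beta$ has distance at least $N^{-4}$ from $\Delta$, and $1/\beta$ has distance at least $N^{-4}$ from $-\Delta$.

- If $|\beta|\le1$, then $\operatorname{Re}\beta\le-N^{-4}$, and consequently $|\beta|^{-1}\ge1+N^{-4}$.
- If $|\beta|>1$, then $\operatorname{Re}(1/\beta)\ge N^{-4}$, and consequently $|\beta|\ge1+N^{-4}$.

In both cases,

$$
\operatorname{Re}(\beta-1/\beta)=(-\operatorname{Re}\beta)\,(|\beta|^{-2}-1)=\operatorname{Re}(1/\beta)\,(|\beta|^2-1)\ge N^{-8}.
$$

Lemma 5.1 gives $\nu(x)=1$.

*Step 4: the volume.* Suppose that $|\operatorname{Re}V|\le\sqrt n$ and $|\operatorname{Im}V|\le\sqrt n$ at all roots of unity of order dividing $8n$. Bernstein's inequality then gives $\max_{\mathbb T}|V|\le\sqrt{2n}/(1-\pi/8)\le3\sqrt N$.

For a standard Gaussian vector $v$, each of these $16n$ conditions has probability at least $1/2$. The condition $|v[k]|<1-k/n$ has probability at least $(1-k/n)/2$. Since the Gaussian density is below one, (D) yields

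$$
\operatorname{vol}K\ge2^{-17n}\,n!/n^n\ge2^{-17n}e^{-n}.
$$

The polynomials $1,z,z^2,z^3$ and $z^{k+2}(1+z^2)$ with $0\le k<n$ are monic of degrees $0,\dots,N-1$. They thus form a basis with determinant one. The rescaled signals $\sqrt N\,x$ therefore fill a set of volume $N^{-34}\lambda^n\operatorname{vol}K\ge e^{-CN}$. ∎

## 6 Uniqueness and ambiguousness for long signals

The results of Section 4 limit the effect of every a priori constraint. We call a set $U\subset\mathbb R^N$ *$(M,\rho)$-restrictive* if, for each $x\in U$, the solution set $\{y\in U:y\sim x\}$ is covered by at most $M$ Euclidean balls of radius $\rho\|x\|$.

**Theorem 6.1.** *For every admissible density there are $c,\rho>0$ such that every sequence of $(e^{cN},\rho)$-restrictive Borel sets $U\subset\mathbb R^N$ is negligible.*

*Proof.* We use the notation of Sections 3 and 4 and put $\rho=\delta/C_1$. Let $U$ be $(M,\rho)$-restrictive. After removing a negligible set, we may assume that all elements of $U$ are typical. Each solution set in $U$ is then covered by at most $M$ balls of radius $\delta\sqrt N$.

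First, we enlarge the density slightly. Put

$$
k(u)=e^{-(|u|-t)_+/t},\qquad p_t(v)=\sup_{u\in\mathbb R}p(u)\,k(u-v).
$$

The function $p_t$ is continuous. The difference $p(u)-p(v)$ is bounded by the variation of $p$ between $u$ and $v$, and $k$ is non-increasing in $|u|$. Hence

$$
p_t(v)\le p(v)+\int k(u-v)\,|dp|(u).
$$

Since $\int k=4t$, we obtain

$$
\int p_t\le1+4t\|p\|_{TV}. \tag{6.1}
$$

Write $\mathbf p(x)=\prod_np(x[n])$ and $\mathbf p_t(y)=\prod_np_t(y[n])$. If $d=y-x$ satisfies (4.2), then $\mathbf p(x)\le e^{tN}\mathbf p_t(y)$.

For $S\subset J$ with $|S|\le m$, let $U_S$ be the Borel set of all $x\in U\cap O_S$ for which $T_Sx-x$ satisfies (4.2). By Lemma 4.1, every $x\in U$ lies in at least $2^m$ of these sets. Lemma 4.2 and the change of variables formula with multiplicities give

$$
\begin{aligned}
2^m\,\mathbb P(U)&\le\sum_S\int_{U_S}\mathbf p(x)\,dx\\
&\le e^{tN+C\varepsilon m}\sum_S\int_{U_S}\mathbf p_t(T_Sx)\,|\det T_S'(x)|\,dx\\
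&=e^{tN+C\varepsilon m}\int_{\mathbb R^N}\mathbf p_t(y)\;\#\{(S,x):x\in U_S,\ T_Sx=y\}\,dy .
\end{aligned}
$$

All signals counted for a fixed $y$ belong to a single solution set in $U$. By Lemma 4.3, the number of pairs is at most $Me^{tN}$. Using (6.1) and $\varepsilon m\le tN$, we arrive at

$$
\mathbb P(U)\le M\exp\big(C\varepsilon^{17/16}N-\kappa_1\varepsilon N\log2\big).
$$

Neither $C$ nor $\kappa_1$ depends on $\varepsilon$. We can thus fix $\varepsilon$ so small that $\mathbb P(U)\le Me^{-\kappa_1\varepsilon N/2}$. The assertion follows with $c=\kappa_1\varepsilon/4$. ∎

Specializing to the non-negativity constraint and adding Proposition 5.2, we obtain the main result.

**Theorem 6.2.** *There are absolute constants $c,C,\rho>0$ such that the following holds for all large $N$.*

1. *The normalized solid angle $s_N$ on $(0,\infty)^N$ satisfies*
$$
e^{-CN}\le s_N\{\nu=1\}\le s_N\{\nu_\rho\le e^{cN}\}\le e^{-cN}.
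$$
2. *The signals in the cube $(0,1)^N$ with $\nu_\rho\le e^{cN}$ have volume at most $e^{-cN}$.*
3. *The signals in the probability simplex with $\nu_\rho\le e^{cN}$ have relative volume at most $e^{-c\sqrt N}$.*

*More generally, for every admissible density that vanishes on $(-\infty,0)$, there are $c,\rho>0$ such that the sets $\{\nu_\rho\le e^{cN}\}$ are negligible.*

*Proof.* We begin with the general statement. Take $\rho$ from Theorem 6.1, and let $c$ be half of the exponent given there. Put $U=\{x\in(0,\infty)^N:\nu_\rho(x)\le e^{cN}\}$.

For $x\in U$, choose a family $y_k$ of maximal size in the definition of $\nu_\rho(x)$. Every non-negative solution lies within distance $\rho\|x\|$ of a shift of some $y_k$ or of its reflection. For each $k$, these shifts have at most $4N$ different restrictions to $\{0,\dots,N-1\}$. Thus $U$ is $(4Ne^{cN},\rho)$-restrictive, and Theorem 6.1 shows that it is negligible.

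The half-normal density $\sqrt{2/\pi}\,e^{-u^2/2}1_{u\ge0}$, the uniform density on $[0,1)$ and the exponential density $e^{-u}1_{u\ge0}$ are admissible. On cones, the first induces $s_N$, and the third induces the uniform distribution on the simplex. The three upper bounds follow from Definition 2.2 after decreasing $c$ and $\rho$.

Finally, the half-normal product density is at least $e^{-CN}$ on the set in Proposition 5.2. This set has volume at least $e^{-CN}$, which proves the lower bound after enlarging $C$. ∎

**Remark 6.3.** Since always $\nu\le2^{N-2}$, the logarithm of the number of non-negative solutions has exact order $N$ for all but an exponentially small fraction of the orthant.

Theorem 6.1 also rules out approximate recovery. Suppose that a Borel measurable method computes at most $e^{cN}$ candidates from the noise-free intensity $|\hat x|$. The signals for which some candidate has relative error at most $\rho$ form an $(e^{cN},\rho)$-restrictive set, which is negligible.

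**Remark 6.4.** Our estimates concern large $N$, and we have not determined the optimal constants $c$ and $C$. A lower bound of matching exponential order is proved only for the solid angle. Whether the rates for the cube and the simplex are attained remains open.
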